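# On equidistant lattice points: growing configurations and heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p_{n,d}$ be the probability that $n\ge3$ vectors of dimension $d$, with iid entries from a non-constant lattice law $X$, are equidistant. For fixed $n$ and finitely supported $X$, Gerdjikov, Minchev and Savov found an explicit $G_{n,d}$ with $p_{n,d}\sim G_{n,d}$. We let $n$ grow with $d$ and prove
$$p_{n,d}\sim G_{n,d}\exp\Big(\frac{3\beta-2}{24}\cdot\frac{n^3}{d}+n\Delta_d\Big),$$
where $\beta+1$ is the kurtosis of $X$ and $\Delta_d$ is an explicit functional of its tail. This holds for subgaussian $X$ when $n=o(\sqrt{d/\log d})$, and for any $X$ with finite fourth moment when $n^3/d$ and $n\Delta_d$ are bounded. In particular, a law with finite fourth moment satisfies $p_{n,d}\sim G_{n,d}$ for all $n=o(d^{1/3})$ if and only if $\mathbb P(|X|>x)=O(x^{-16/3})$. For fixed $n$, we determine the asymptotics assuming only a finite variance.

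## 1 Introduction

Let $X$ be a non-constant lattice random variable with finite variance $\sigma^2$. Denote by $p_{n,d}$ the probability that $n\ge3$ vectors in $\mathbb R^d$, whose entries are independent copies of $X$, have all their Euclidean distances equal. After an affine change we assume throughout that the support of $X$ is a subset of $\mathbb Z$ which contains $0$ and has gcd $1$. Put
$$m=\binom n2,\qquad Y=\frac{X-\mathbb EX}{\sigma},\qquad W=Y^2-1,\qquad \beta=\mathbb EW^2 .$$
Gerdjikov, Minchev and Savov [2025, Theorem 3.3] showed that, for finitely supported $X$, fixed $n$ and $d\to\infty$,
$$p_{n,d}\sim G_{n,d}:=\Big(m\,(2\pi d\sigma^4)^{m-1}\big(4+(n-2)\beta\big)^{n-1}\Big)^{-1/2}.\tag{1.1}$$

We relax both restrictions. For $\beta<\infty$ define
$$\lambda=\frac{3\beta-2}{24},\qquad \Delta_d=d\,\mathbb E\,\Psi\Big(\frac{W^2}{2\beta d}\Big),\qquad \Psi(u)=e^{-u}-1+u,$$
with $\Delta_d=0$ if $\beta=0$. Theorems 3.3 and 3.5 give
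$$p_{n,d}\sim G_{n,d}\exp\big(\lambda n^3/d+n\Delta_d\big)\tag{1.2}$$
in two situations:

- $X$ is subgaussian and $n^2\log d=o(d)$, in which case $n\Delta_d\to0$;
- $\mathbb EX^4<\infty$ and $n^3/d+n\Delta_d=O(1)$.

For a law with finite fourth moment and $\lambda\neq0$, it follows that (1.1) first breaks down when $n$ is of order $\min(d^{1/3},1/\Delta_d)$; see Corollary 3.6.

To see what happens without a fourth moment, take $n=3$ and let $\boldsymbol Y_1,\boldsymbol Y_2,\boldsymbol Y_3$ be the standardised vectors. They are equidistant exactly when
$$|\boldsymbol Y_1|^2+2\boldsymbol Y_2\cdot\boldsymbol Y_3=|\boldsymbol Y_2|^2+2\boldsymbol Y_1\cdot\boldsymbol Y_3=|\boldsymbol Y_3|^2+2\boldsymbol Y_1\cdot\boldsymbol Y_2 .$$
The inner products are asymptotically normal, whereas the squared norms need not have any limit law. Theorem 3.1 shows, for each fixed $n$, that the inner products may still be replaced by independent Gaussians. For a power tail of index $\alpha\in(2,4)$ this changes the exponent of $d$ in (1.1).

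When $n$ grows, two further difficulties appear. First, the characteristic function acquires secondary peaks whose heights tend to $1$. Second, the integral over the main peak oscillates once $n\gg d^{1/3}$. Section 2 discards all but a small part of the Fourier integral. In Section 3.2 a quadratic change of contour removes the oscillation and controls the remaining peaks.

The closest earlier results with growing $n$ concern $n\times d$ partial Hadamard matrices, which are special equidistant configurations for the fair coin ($\beta=0$). Their Gaussian asymptotics were obtained for $d\gg n^{12}$ by de Launey and Levin [2010], for $d\gg n^4$ in unpublished work of Canfield, and for $d\gg n^3$ by Davis [2026]. For $d\ge Cn^3$, Davis also found the first correction $1-\binom n3/(2d)$, which is consistent with our factor $e^{-n^3/(12d)}$ at $\beta=0$. Local limit theorems in growing dimension also appear in Kuperberg, Lovett and Peled [2017] and, for densities, in Katsevich [2025]. The scale $n^3\asymp d$ is known for Gaussian Wishart matrices from Jiang and Li [2015] and Bubeck et al. [2016]. We do not treat infinite variance or non-lattice laws, and we do not claim that the range $n^2\log d=o(d)$ is optimal.

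## 2 The central region of the Fourier integral

All limits are taken as $d\to\infty$, with $n=n(d)$. The constants $c,C>0$ may depend on the law of $X$ and on the constants in the hypotheses. They depend on $n$ only in Section 3.1.

We index $b\in\mathbb R^m$ by pairs and also view it as a symmetric $n\times n$ matrix with zero diagonal. Its Euclidean norm in $\mathbb R^m$ is $|b|$, and its operator norm is $\|b\|\le\sqrt2|b|$. Let $M$ be the incidence matrix of $K_n$, so that $(Mb)_j=\sum_kb_{jk}$ and $MM^t=(n-2)I+\mathbf 1\mathbf 1^t$. Like Gerdjikov et al., we use the eigenspaces of the line graph of $K_n$:
$$\mathbb R^m=\mathbb H_0\oplus\mathbb H_1\oplus\mathbb R\mathbf 1,\qquad \mathbb H_0=\ker M,\qquad \mathbb H_1=M^t(\mathbf 1^\perp).$$
Set $\mathbb H=\mathbb H_0\oplus\mathbb H_1$ and $N=\dim\mathbb H=m-1$. For iid copies $Y_j$ of $Y$,
$$-\frac12\sum_{j<k}b_{jk}(Y_j-Y_k)^2=\sum_ja_jY_j^2+B,\qquad a=-\frac{Mb}2,\quad B=\sum_{j<k}b_{jk}Y_jY_k .\tag{2.1}$$
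Always $|a|^2\le n|b|^2/2$, and $|a|^2=(n-2)|b|^2/4$ on $\mathbb H_1$.

Suppose now that $\beta<\infty$. Let $\mathcal E$ be the Euclidean space of all pairs $x=(a,b)\in\mathbb R^n\times\mathbb R^m$, with
$$Z_x=\sum_ja_jW_j+B,\qquad |x|^2=\mathbb EZ_x^2=\beta|a|^2+|b|^2,\qquad \phi(x)=\mathbb Ee^{iZ_x}.$$
If $\beta=0$, the component $a$ is dropped. We also need the norm
$$t(x)=\|b\|+\sqrt\beta\,|a|,\qquad\text{which satisfies}\qquad t(x)/2\le|x|\le\sqrt n\,t(x).$$
Write $x(b)=(-Mb/2,b)$ and $\mathcal S=x(\mathbb H)$. The images of $\mathbb H_0$, $\mathbb H_1$ and $\mathbf 1$ are orthogonal in $\mathcal E$.

A standard Gaussian vector $g$ in any subspace of $\mathcal E$ has $\mathbb Et(g)\le C\sqrt n$, by Jensen's inequality and the usual bound for the norm of a Gaussian matrix. Gaussian concentration then gives
$$\mathbb P\big(t(g)>R\sqrt n\big)\le e^{-cR^2n}\qquad(R\ge C).\tag{2.2}$$

Put $\tau=\sqrt{n/d}$ and $\eta=n/\sqrt d$. We work under one of the following hypotheses.

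- **(S)** $\mathbb Ee^{cX^2}<\infty$ for some $c>0$, and $n^2\log d=o(d)$.
- **(F)** $\mathbb EX^4<\infty$ and $n^3=O(d)$.

**Theorem 2.1.** *Assume (S) or (F), and $n\to\infty$. Let $g$ be standard Gaussian in $\mathcal S$, let $R$ be a sufficiently large constant, and put*
$$\Omega=\{t(g)\le R\sqrt n\},\qquad v_r=\sqrt d\;x(2\pi\sigma^2r\mathbf 1/m)\quad(r\in\mathbb Z).$$
*Then there are numbers $\omega_r$ of modulus one, with $\omega_0=1$, such that*
$$\frac{p_{n,d}}{G_{n,d}}=\sum_{r:\,|v_r|\le R\sqrt n}\omega_r\,\mathbb E\Big[\mathbf 1_\Omega\,e^{|g|^2/2}\,\phi\Big(\frac{g+v_r}{\sqrt d}\Big)^d\Big]+O(e^{-n}).\tag{2.3}$$

Note that $v_r\perp\mathcal S$ and
$$|v_r|^2=(2\pi\sigma^2r)^2\,d\,(1/m+\beta/n).\tag{2.4}$$
The proof rests on two bounds which allow an arbitrary phase in each variable.

**Lemma 2.2.** *Assume $\mathbb EX^4<\infty$. Let $u=\prod_ju_j(X_j)$ with $|u_j|=1$, and set $\delta^2=\sum_j(1-|\mathbb Eu_j|^2)$.*

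*(i) If all $|b_{jk}|\le\pi\sigma^2$, then $|\mathbb Eue^{iB}|\le\exp(-c\min(1,|b|^2))$.*

*(ii) If $|b|\le c$, then $|\mathbb Eue^{iB}|\le|\mathbb Ee^{iB}|\exp\big(-c\min(1,\delta^2)+C\|b\|^2|b|^2\big)$.*

*Proof.* (i) We decouple, as in Costello, Tao and Vu [2006]. Choose $I\subset\{1,\dots,n\}$ such that the pairs between $I$ and its complement carry at least half of $|b|^2$. For $k\notin I$ and independent copies $X_j'$, set
$$H_k=\sigma^{-2}\sum_{j\in I}b_{jk}(X_j-X_j'),\qquad s_k=\min\Big(1,\sum_{j\in I}b_{jk}^2\Big),\qquad U=\sum_{k\notin I}(1-\cos H_k).$$
By our normalisation, $\chi(y):=|\mathbb Ee^{iyX}|^2\le e^{-c(1-\cos y)}$. Two applications of Cauchy–Schwarz give
$$|\mathbb Eue^{iB}|^4\le\mathbb E\prod_{k\notin I}\chi(H_k)\le\mathbb Ee^{-cU}.$$
Since $\mathbb E\cos H_k=\prod_{j\in I}\chi(b_{jk}/\sigma^2)$, we have $\mathbb EU\ge c\sum s_k\ge c\min(1,|b|^2)$. The fourth moment gives $\|1-\cos H_k\|_{L^2}\le Cs_k$, hence $\|U\|_{L^2}\le C\,\mathbb EU$. By Paley–Zygmund, $\mathbb P(U\ge\mathbb EU/2)\ge c$, which proves (i).

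(ii) We have $|\mathbb Eu|\le e^{-\delta^2/2}$ and $\|e^{iB}-1\|_{L^2}\le|b|$. This settles the case $\delta\ge1$.

Let $\delta\le1$ and use the Hoeffding decomposition in $X_1,\dots,X_n$. The first-order part of $u$ has $L^2$ norm at most $\delta$. Its higher-order part has norm at most $(e^{\delta^2}-1-\delta^2)^{1/2}\le\delta^2$. If $\omega$ is the norm of the first-order part of $e^{iB}$, then
$$|\mathbb Eue^{iB}|\le e^{-\delta^2/2}|\mathbb Ee^{iB}|+\delta\omega+\delta^2|b|.$$
It therefore suffices to show $\omega\le C\|b\||b|$.

Write
$$B=B_j+Y_jh_j,\qquad h_j=\sum_kb_{jk}Y_k,\qquad \rho_j=\sum_kb_{jk}^2\le\|b\|^2.\tag{2.5}$$
The vector $y=(\mathbb EY_ke^{iB})_k$ has $|y|\le\omega$ by Bessel's inequality. Also $\mathbb Eh_je^{iB_j}=(by)_j+O(\rho_j)$. Thus
$$\mathbb E[e^{iB}\mid Y_j]=\mathbb Ee^{iB_j}+iY_j(by)_j+O\big((1+Y_j^2)\rho_j\big).$$
It follows that $\omega\le\|b\|\omega+C(\sum_j\rho_j^2)^{1/2}$. As $\sum_j\rho_j^2\le2\|b\|^2|b|^2$, we are done. ∎

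*Proof of Theorem 2.1.* **Inversion.** An integer vector $z$ has equal coordinates exactly when $\theta\mapsto e^{i\theta\cdot z}$ is trivial on the torus $\{\theta\in(\mathbb R/2\pi\mathbb Z)^m:\sum\theta_{jk}=0\}$. This torus has volume $(2\pi)^N\sqrt m$. Following the parity decomposition of de Launey and Levin, write
$$\theta=\pi s-\frac b{2\sigma^2},\qquad s\in\{0,1\}^m,\quad b\in\mathcal B=[-\pi\sigma^2,\pi\sigma^2)^m.$$
The constraint becomes $\sum b_{jk}=2\pi\sigma^2r$ with $r\equiv\sum s_{jk}\pmod 2$. At most $m+1$ values of $r$ occur.

Let $J$ be the set of odd-degree vertices of the graph $s$. By (2.1), the characteristic function of $((X_j-X_k)^2)_{j<k}$ at $\theta$ is
$$\phi_J(b)=\mathbb E\Big[(-1)^{\sum_{j\in J}X_j}\,e^{i\sum_ja_jY_j^2}\,e^{iB}\Big].$$
The map $s\mapsto(J,\sum s_{jk}\bmod2)$ is linear over $\mathbb Z_2$. Its image consists of all pairs with $|J|$ even, because a triangle maps to $(\emptyset,1)$. So its fibres have size $2^{m-n}$, and
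$$\frac{p_{n,d}}{G_{n,d}}=\frac1{\mathcal Z}\sum_{|J|\text{ even}}\ \sum_r\int_{\mathcal B\cap\{\sum b_{jk}=2\pi\sigma^2r\}}\phi_J(b)^d\,db,\tag{2.6}$$
where
$$\mathcal Z=\int_{\mathbb H}e^{-d|x(b)|^2/2}\,db=\Big(\frac{2\pi}d\Big)^{N/2}\Big(1+\frac{(n-2)\beta}4\Big)^{-(n-1)/2}.$$
The sum in (2.3) is the integral over a part of the region $J=\emptyset$. We bound the rest in absolute value.

**Large $b$.** By Lemma 2.2(i), the region $|b|>K\eta$ contributes at most
$$e^{Cn^2\log d-cd}+e^{Cn^2-cK^2n^2}.$$
This is $O(e^{-n})$ for a large constant $K$. From now on $|b|\le K\eta$.

**A pointwise bound.** Fix a large constant $R_0$, and let $D(b)$ be the Euclidean distance from $b$ to $\{\|b\|\le R_0\tau\}$. We claim that
$$L(b):=\log|\mathbb Ee^{iB}|+|b|^2/2\le C\tau^2+o(1)D(b)^2.\tag{2.7}$$
Under (F), Burkholder's inequality gives $\mathbb EB^4\le C|b|^4$. Hence $L(b)\le C|b|^4\le C\eta^4=O(\tau^2)$.

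Under (S), $L$ is the sum of the even terms of order at least four in the cumulant series of $iB$. By Proposition A.1 it extends holomorphically, is $O(|b|^4)$ on a fixed complex ball, and is $O(n\tau^4)$ for complex $\|b\|\le2R_0\tau$. By Cauchy's estimates, its Hessian is $O(\eta^2)$ for $|b|\le K\eta$, and its gradient is $O(\eta^2\tau)$ for $\|b\|\le R_0\tau$. Taylor's formula at the nearest point of the latter set gives (2.7).

Split $b=b_0+b'$ with $b_0\in\mathbb H_0$ and $b'\perp\mathbb H_0$. Then $a$, and hence $\delta$, depends only on $J$ and $b'$. Moreover $D(b)\le D(b_0)+|b'|$ and $\|b\|\le R_0\tau+\sqrt2D(b)$. Lemma 2.2(ii) and (2.7) yield
$$|\phi_J(b)|^d\le e^{Cn}\cdot e^{-d|b_0|^2/2+o(d)D(b_0)^2}\cdot e^{-d|b'|^2/4-cd\min(1,\delta^2)},\tag{2.8}$$
with constants independent of $R$.

**Integration.** Under the Gaussian weight $e^{-d|b_0|^2/2}$, the function $D(b_0)$ has median zero by (2.2). So $\mathbb P(D(b_0)>y)\le e^{-dy^2/2}$. The middle factor of (2.8) therefore has integral at most $C(2\pi/d)^{(m-n)/2}$. By Cauchy–Schwarz and (2.2), restricting it to $\|b_0\|>R\tau/2$ gains a factor $e^{-cR^2n}$.

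Since $X$ takes both parities, there is $c_0>0$ such that, for $|y|\le c_0$,
$$1-|\mathbb Ee^{iyY^2}|^2\ge\beta y^2/2,\qquad 1-|\mathbb E(-1)^Xe^{iyY^2}|^2\ge c_0 .$$
If $|a|>c_0$, then $|b'|^2\ge c/n$. If $|a|\le c_0$ and $J\ne\emptyset$, then $\delta^2\ge c_0$. In both cases the last factor of (2.8) is at most $e^{-d|b'|^2/8-cd/n}$. These cases contribute at most $e^{Cn\log n-cd/n}=O(e^{-n})$ to (2.6).

In the remaining case $J=\emptyset$ and the last factor is at most $e^{-cd|x(b')|^2}$. A point which is not counted in (2.3) has $\|b_0\|>R\tau/2$ or $|x(b')|>R\tau/4$. Such points contribute at most $e^{Cn-cR^2n}$, which is $O(e^{-n})$ for large $R$. ∎

## 3 Main results

### 3.1 The finite variance case

**Theorem 3.1.** *Assume $\mathbb EX^2<\infty$ and fix $n\ge3$. Let $f_d$ be the density of the sum of $d$ iid copies of $W$ and an independent $N(0,4d/(n-2))$ variable. Then*
$$p_{n,d}\sim\frac{\sqrt{n/m}}{\sigma^{2(m-1)}(n-2)^{(n-1)/2}(2\pi d)^{(m-n)/2}}\int_{\mathbb R}f_d(y)^n\,dy.\tag{3.1}$$

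**Remark 3.2.** If $\beta<\infty$, the density $\sqrt d f_d(\sqrt d\,\cdot)$ converges uniformly to that of $N(0,\beta+4/(n-2))$, by dominated convergence of the Fourier transforms. Then (3.1) becomes (1.1).

If instead $\mathbb P(|X|>x)\sim cx^{-\alpha}$ with $2<\alpha<4$, rescale by $d^{2/\alpha}$. The Fourier transforms converge to that of an $\alpha/2$-stable density $f$ and are dominated by $e^{-c|s|^{\alpha/2}}$. Hence $\int f_d^n\sim d^{-2(n-1)/\alpha}\int f^n$, and
$$p_{n,d}\sim C\,d^{-(m-n)/2-2(n-1)/\alpha}.$$

*Proof of Theorem 3.1.* Let $\Pi$ be the orthogonal projection onto $\mathbb H$. Then $p_{n,d}=\mathbb P(S=0)$, where $S$ is the sum of $d$ copies of
$$V=-\tfrac12\Pi\big((Y_j-Y_k)^2\big)_{j<k}=\boldsymbol A+\boldsymbol B,\qquad \boldsymbol A=-\tfrac12\Pi M^t(W_j)_j,\quad \boldsymbol B=\Pi(Y_jY_k)_{j<k}.$$

The lattice $\Lambda$ generated by $V$ was identified by Gerdjikov et al.; we recall the computation. Put $z(x)=((x_j-x_k)^2)_{j<k}$. For $y,y'$ in the support, $z(ye_j)+z(y'e_k)-z(ye_j+y'e_k)=2yy'e_{jk}$. Thus the vectors $z(x)$ generate a lattice which contains $2\mathbb Z^m$ and reduces modulo $2$ to the cut space of $K_n$. It has index $2^{m-n+1}$ and meets $\mathbb R\mathbf 1$ in $2\mathbb Z\mathbf 1$. Consequently
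$$|\Lambda|=2^{m-n}m^{-1/2}(2\sigma^2)^{-N}.$$
A finite subset $\mathcal X_0\ni0$ of the support with gcd $1$ gives the same lattice.

**A comparison walk.** Obtain $S'$ from $S$ by replacing each $\boldsymbol B$ with an independent standard Gaussian vector in $\mathbb H$. The component of $S'$ in $\mathbb H_0$ is Gaussian and independent of the other component. The component in $\mathbb H_1$ is the image, under a similarity of ratio $\sqrt{n-2}/2$, of the projection onto $\mathbf 1^\perp$ of $n$ iid variables with density $f_d$.

That projection has density $y\mapsto\sqrt n\int\prod_jf_d(y_j+s)\,ds$, which is maximal at $0$ by Hölder's inequality. So the density $h$ of $S'$ is maximal at $0$, and $|\Lambda|h(0)$ is the right side of (3.1). Put $u_d=d^{N/2}h(0)$. Half of the mass of $f_d$ lies in an interval of length $O(d)$, so $u_d\ge cd^{-C}$.

All errors must be small compared with $u_d$. We measure them by the concentration function $\mathcal C(T)=\sup_z\mathbb P(|T-z|\le\sqrt d)$. Let $w(x)=(1+|x|)^{-N-1}$. Covering by balls gives:

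- $\mathbb Ew((T-z)/\sqrt d)\le C\mathcal C(T)$ for every $z$;
- $\mathcal C(T)\le C\mathcal C(T+T')$ if $\mathbb P(|T'|\le C\sqrt d\mid T)\ge1/2$;
- $\mathcal C(S')\le Cu_d$.

**Replacement.** Pass from $S$ to $S'$ one summand at a time, as in Lindeberg's method. Let $\mathcal C^*$ be the largest concentration function of the $d+1$ resulting sums. Fix a Gaussian density $k$ on $\mathbb H$ and $z\in\mathbb H$. At a given step, let $T$ be the sum of the unchanged terms. The function $H(x)=\mathbb Ek(x+(T-z)/\sqrt d)$ and its first three derivatives are $O(\mathcal C^*)$.

Expand $H((\boldsymbol A+\boldsymbol B)/\sqrt d)$ in $\boldsymbol B$. This vector has identity covariance, so by dominated convergence the second-order remainder has mean $\operatorname{tr}\nabla^2H(0)/(2d)+o(\mathcal C^*/d)$. The same holds for its Gaussian replacement, for which the linear term has mean zero.

For $\boldsymbol B$, the mean of the linear term is a finite sum of expressions $d^{-1/2}\mathbb E[Y_jY_k\,\partial H(\boldsymbol A/\sqrt d)]$. Since $Y_j$ and $Y_k$ are centred, we may replace $\partial H$ by its double difference in $W_j$ and $W_k$. Each expression is then at most
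$$C\mathcal C^*d^{-1/2}\Big(\mathbb E|Y|\min(1,|W|/\sqrt d)\Big)^2=o(\mathcal C^*/d).$$
Indeed, $d^{1/4}|Y|\min(1,|W|/\sqrt d)$ tends to zero and is dominated by the integrable variable $|Y||W|^{1/2}$.

Thus $\mathbb Ek((\,\cdot-z)/\sqrt d)$ varies by $o(\mathcal C^*)$ over all the sums, uniformly in $z$. As $k$ is bounded below on the unit ball, $\mathcal C^*\le Cu_d+o(\mathcal C^*)$. We conclude that
$$\mathcal C(S)=O(u_d),\qquad \mathbb Ek(S/\sqrt d)=\mathbb Ek(S'/\sqrt d)+o(u_d).\tag{3.2}$$

**Removing the smoothing.** Write $k_\Sigma$ for the $N(0,\Sigma)$ density and fix $0<\delta<1$. Conditioning on the $\boldsymbol A$'s and using $|k_{(1+\delta)I}-k_I|\le C\delta w$, we get
$$\mathbb Ek_{\delta I}(S'/\sqrt d)=u_d(1+O(\delta)).\tag{3.3}$$

For $S$ we isolate a bounded part of the step, as in the Bernoulli part method (see Giuliano and Weber [2014]). Call a step small if its $n$ entries lie in $\mathcal X_0$, an event of probability $\pi_0>0$. Write $S=S^0+T$, where $S^0$ is the sum of the $\nu$ small steps.

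A small step is centred, by exchangeability. It is bounded, and its support contains $0$ and generates $\Lambda$. Let $\Sigma$ be its covariance. For such steps, Theorem 22.1 of Bhattacharya and Rao [1976] gives
$$\nu^{N/2}|\Lambda|^{-1}\mathbb P(S^0=z\mid\nu)=k_\Sigma(z/\sqrt\nu)+o(1)\,w(z/\sqrt\nu)$$
as $\nu\to\infty$, uniformly in $z\in\Lambda$.

Outside an event of probability $O(e^{-cd^{1/3}})$, which is negligible, $|\nu-\pi_0d|\le d^{2/3}$. For such $\nu$,
$$d^{N/2}|\Lambda|^{-1}\mathbb P(S=0\mid\nu,T)=k_{\pi_0\Sigma}(T/\sqrt d)+o(1)\,w(T/\sqrt d).$$
A Riemann sum gives in the same way
$$\mathbb E[k_{\delta I}(S/\sqrt d)\mid\nu,T]=k_{\pi_0\Sigma+\delta I}(T/\sqrt d)+o(1)\,w(T/\sqrt d).$$
The means of the two right sides differ by at most $(C\delta+o(1))\mathcal C(T)$, and $\mathcal C(T)\le C\mathcal C(S)=O(u_d)$. Together with (3.2) and (3.3), this yields
$$d^{N/2}|\Lambda|^{-1}p_{n,d}=u_d\big(1+O(\delta)+o(1)\big).$$
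Letting $\delta\to0$ completes the proof. ∎

### 3.2 The subgaussian case

**Theorem 3.3.** *Assume that $\mathbb Ee^{cX^2}<\infty$ for some $c>0$ and that $3\le n=o(\sqrt{d/\log d})$. Then*
$$p_{n,d}\sim G_{n,d}\exp\Big(\frac{3\beta-2}{24}\cdot\frac{n^3}d\Big).$$

This covers every finitely supported lattice law. For the uniform law on $q\ge2$ consecutive integers, the exponent is negative when $q\le4$ and positive when $q\ge5$. For a subgaussian law of kurtosis $5/3$, formula (1.1) persists in the whole range of the theorem.

*Proof.* By Remark 3.2 and passage to subsequences, we may assume $n\to\infty$. Put $\varepsilon=d^{-1/2}$, extend the inner product of $\mathcal E$ bilinearly, and define
$$F(x)=d\log\phi(\varepsilon x)+\tfrac12\,x\cdot x .$$
Let $\kappa_r(x_1,\dots,x_r)$ be the joint cumulant of $Z_{x_1},\dots,Z_{x_r}$, and write $\kappa_r(x)=\kappa_r(x,\dots,x)$. By Proposition A.1, for complex $x$ with $t(x)=O(\sqrt n)$,
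$$F(x)=-\frac{i\varepsilon}6\kappa_3(x)+\frac{\varepsilon^2}{24}\kappa_4(x)+\frac{i\varepsilon^3}{120}\kappa_5(x)+O(\eta^4).\tag{3.4}$$
The $r$th expectation in (2.3) equals $e^{-|v_r|^2/2}\,\mathbb E[\mathbf 1_\Omega e^{F(g+v_r)}]$, and $|v_r|\ge c|r|/\eta$ by (2.4). Since $n^3/d=o(n)$, the theorem follows from the next lemma.

**Lemma 3.4.** *Let $Y$ be any subgaussian variable with mean $0$ and variance $1$, not necessarily lattice. If $n\to\infty$, $\eta\to0$ and $R$ is a large constant, then*
$$\mathbb E[\mathbf 1_\Omega e^{F(g)}]\sim e^{\lambda n^3/d}.$$
*Moreover, $|\mathbb E[\mathbf 1_\Omega e^{F(g+v)}]|\le Ce^{\lambda n^3/d+C\eta^2|v|}$ for all $v\in\mathcal E$ with $|v|\le R\sqrt n$.*

*Proof of Lemma 3.4.* Define $\xi=\xi(g)\in\mathcal S$ and its derivative $\Xi=\Xi(g)$, a symmetric operator on $\mathcal S$, by
$$\xi\cdot y=\tfrac16\kappa_3(g,g,y),\qquad \Xi y\cdot y'=\tfrac13\kappa_3(g,y,y')\qquad(y,y'\in\mathcal S).$$
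By (A.3), $\|\Xi\|\le Ct(g)$ and $|\xi|\le C\sqrt n\,t(g)^2$. The linear function $\operatorname{tr}\Xi$ is invariant under permutations of the $n$ points. Since $\mathcal S$ has no non-zero invariant vector, $\operatorname{tr}\Xi=0$.

**The contour.** Let $\Omega'=\{t(g)\le R\sqrt n/2\}$. Choose an $O(n^{-1/2})$-Lipschitz function $\chi:\mathcal S\to[0,1]$ which is $1$ on $\Omega'$ and vanishes near $\partial\Omega$. In the integral of $e^{F(z)-z\cdot z/2}$ over $\Omega$, move the contour to
$$z=g-i\zeta,\qquad \zeta=\varepsilon\chi\xi,\qquad |\zeta|=O(\eta\sqrt n).$$
The boundary stays fixed and the integrand is holomorphic throughout the deformation. By Stokes' theorem the integral is unchanged.

On the new contour, (3.4), (A.1) and (A.3) give
$$\operatorname{Re}\big(F(z)-z\cdot z/2\big)=-|g|^2/2+O(\eta^2n).\tag{3.5}$$
The Jacobian matrix is $I-i\varepsilon\chi\Xi$ plus a rank-one matrix of norm $O(\eta)$. As $\Xi$ is real symmetric, the determinant has modulus at most $Ce^{N\varepsilon^2\|\Xi\|^2}\le Ce^{C\eta^2n}$. By (2.2), the part $\Omega\setminus\Omega'$ contributes $O(e^{-n})$, which is negligible.

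On $\Omega'$ the integrand against the Gaussian measure is $e^{\Phi}$, where
$$\Phi(g)=F(z)-\tfrac12z\cdot z+\tfrac12g\cdot g+\operatorname{tr}\log(I-i\varepsilon\Xi),\qquad z=g-i\varepsilon\xi .$$
Since $g\cdot\xi=\kappa_3(g)/6$ and $\operatorname{tr}\Xi=0$, the terms of order $\varepsilon$ cancel. Write $\Phi=\Phi_2+\Phi_3+\Phi_4$, where
$$\Phi_2=\varepsilon^2\Big(\tfrac1{24}\kappa_4(g)-\tfrac52\,\xi\cdot\xi+\tfrac12\operatorname{tr}\Xi^2\Big),$$
$\Phi_3$ collects the terms of order $\varepsilon^3$, and $\Phi_4$ is the rest.

**The three terms.** By (A.2) and (A.3), for all $g\in\mathcal S$,
$$|\nabla\Phi_2|\le C\varepsilon^2\big(\sqrt n\,t(g)^3+n^{3/2}t(g)\big).$$
So $\Phi_2$ is $O(\eta^2)$-Lipschitz on $\Omega'$. By (2.2) and the Poincaré inequality, its variance is $O(\eta^4)$. Proposition A.2 gives
$$\mathbb E\Phi_2=\Big(\frac\beta8-\frac5{36}+\frac1{18}\Big)\frac{n^3}d+O(\eta^2)=\lambda\frac{n^3}d+o(1).$$

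The function $\Phi_3$ is $\varepsilon^3$ times a fixed linear combination of
$$\kappa_5(g),\qquad\kappa_4(\xi,g,g,g),\qquad\kappa_3(\xi,\xi,g),\qquad\operatorname{tr}\Xi^3 .$$
It is odd. For complex $g$ with $t(g)\le R\sqrt n$, each of these four terms is $O(n^{7/2})$ by (A.1)–(A.3). Hence $\Phi_3=O(\eta^3\sqrt n)$ there.

Up to $O(\eta^4)$, the function $\Phi_4$ consists of the terms of (3.4) with three copies of $\varepsilon\xi$ in $\kappa_3$, at least two in $\kappa_4$, or at least one in $\kappa_5$. On the same complex domain, the same bounds give
$$|\Phi_4|\le C\eta^4+C\eta^3\varepsilon\,t(\xi)=O(\eta^3\sqrt n).$$
By Cauchy's estimate, $\Phi_3$ and $\Phi_4$ are $O(\eta^3)$-Lipschitz on $\Omega'$. Since $t(\xi)/n$ is bounded in probability by Proposition A.2, the last display also shows that $\Phi_4\to0$ in probability.

**Conclusion.** Under a standard Gaussian measure conditioned on a convex set, a real $\ell$-Lipschitz function $f$ satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{\ell^2/2}$; see Ledoux [2001]. We apply this on $\Omega'$. The odd function $\Phi_3$ has mean zero, so it tends to zero in probability. Thus $\Phi-\lambda n^3/d$ tends to zero in probability. It is $o(1)$-Lipschitz, so its exponential moments are bounded. It follows that
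$$\mathbb E[\mathbf 1_{\Omega'}e^{\Phi}]\sim\mathbb E[\mathbf 1_{\Omega'}|e^{\Phi}|]\sim e^{\lambda n^3/d},$$
which proves the first claim.

For the second claim we use the same contour. Let $x$ be real with $t(x)=O(\sqrt n)$, and differentiate $F$ at $x-i\zeta$ along a real unit vector $y\in\mathcal E$. The cubic term contributes real part $-\varepsilon\kappa_3(x,\zeta,y)=O(\eta^2)$. The quartic term contributes $O(\eta^2)$ by (A.2). The remaining terms contribute $O(\eta^3)$ by Cauchy's estimate. Hence $\operatorname{Re}F(z+v)\le\operatorname{Re}F(z)+C\eta^2|v|$ on the contour. The absolute integral for $v=0$ is $O(e^{\lambda n^3/d})$, so the lemma and Theorem 3.3 follow. ∎

### 3.3 The finite fourth moment case

Here $\phi$ need not be holomorphic. We compare $Y$ with a bounded variable having the same four moments, in the spirit of Tao and Vu [2011]. The comparison leaves a non-trivial factor, which comes from the squared norms of the $n$ vectors.

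**Theorem 3.5.** *Assume $\mathbb EX^4<\infty$, $n\ge3$ and $n^3/d+n\Delta_d=O(1)$. Then*
$$p_{n,d}\sim G_{n,d}\exp\big(\lambda n^3/d+n\Delta_d\big).$$

*Proof.* If $\beta=0$, then $X$ is bounded and Theorem 3.3 applies. Let $\beta>0$. Since $\Psi(u)\asymp\min(u,u^2)$,
$$\Delta_d\asymp\mathbb E\min(W^2,W^4/d)\to0 .\tag{3.6}$$
By Remark 3.2 we may again assume $n\to\infty$. By (2.4), only $r=0$ occurs in (2.3). Write $x=(a,b)=g/\sqrt d$. On $\Omega$ we have $|a|,\|b\|=O(\tau)$, and by hypothesis $n\tau=O(1)$.

Define
$$\psi(y)=\mathbb Ee^{iyW},\qquad q(y)=\psi(y)-1+\beta y^2/2,\qquad Q=\operatorname{Re}q,\qquad T=d\sum_jQ(a_j).$$
Then $Q(y)\asymp\mathbb E\min(y^2W^2,y^4W^4)$. In particular, $Q\ge0$ and $Q(y)=o(y^2)$ as $y\to0$. Split at $|W|=\log d$ and apply Hölder's inequality to the upper part. This gives, uniformly in $y$,
$$\begin{aligned}e_1(y)&:=y^2+\mathbb E(1+Y^2)\min(|yW|,y^2W^2)\le Cy^2\log d+o(1)Q(y)^{1/2},\\ e_2(y)&:=|y|+\mathbb E|Y|^3\min(1,|yW|)\le C|y|\log d+o(1)Q(y)^{1/4}.\end{aligned}\tag{3.7}$$
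We have $\sum_jQ(a_j)^{1/2}\le(nT/d)^{1/2}$ and $\sum_jQ(a_j)^{1/4}\le(n^3T/d)^{1/4}$. So on $\Omega$,
$$\sum_je_1(a_j)=o(\tau)(1+T),\qquad\sum_je_2(a_j)=o(1+T).\tag{3.8}$$

By Carathéodory's theorem there is a finitely supported $\tilde Y$ with the same first four moments as $Y$. Objects built from $\tilde Y$ carry a tilde. The spaces $\mathcal E$, $\mathcal S$ and the set $\Omega$ are unchanged.

**Comparison.** We claim that, uniformly on $\Omega$,
$$\frac{\phi(x)}{\prod_j\psi(a_j)}=\frac{\tilde\phi(x)}{\prod_j\tilde\psi(a_j)}+o\Big(\frac{1+T}d\Big).\tag{3.9}$$
Replace the variables one at a time, together with their factors in the denominator. All denominators are $1+O(\tau^2)$. At step $j$, write $Z_x=A_j+B_j+a_jW_j+Y_jh_j$, with $A_j=\sum_{k\ne j}a_kW_k$ and the notation (2.5).

Expand $e^{iY_jh_j}$ to order four. Under the replacement, the moments $\mathbb E[Y^ke^{ia_jW}]/\psi(a_j)$ change by

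- $0$ for $k=0$;
- $O(e_1(a_j))$ for $k=1,2$, because expanding $e^{ia_jW}$ to first order involves only matched moments;
- $O(e_2(a_j))$ for $k=3$;
- $o(1)$ for $k=4$.

We have $\mathbb E|h_j|^k=O(\tau^k)$ for $k\le4$. The variables $(h_j/\tau)^4$ are uniformly integrable, as one sees by splitting each $Y_k$ into a bounded centred part and a centred part of small $L^4$ norm. Also $h_j\to0$ in probability. Hence the Taylor remainder is at most $\mathbb E[h_j^4Y_j^4\min(1,|h_jY_j|)]=o(\tau^4)$.

For $k=1$ we use $\mathbb Eh_j=\mathbb Eh_jB_j=0$, which gives
$$|\mathbb Eh_je^{i(A_j+B_j)}|\le\|h_j\|_{L^2}\big(\|A_j\|_{L^2}+\|B_j\|_{L^4}^2\big)\le C\tau(\tau+n\tau^2)=O(\tau^2).$$
Step $j$ therefore costs $O(\tau^2e_1(a_j)+\tau^3e_2(a_j))+o(\tau^4)$. Both $\tau^3$ and $n\tau^4$ are $O(1/d)$, so (3.8) proves (3.9).

Both ratios in (3.9) tend to $1$. Moreover $\log\psi(y)=\psi(y)-1+O(y^4)$, the same holds for $\tilde\psi$, and $\tilde Q(y)=O(y^4)$. Since $d\sum a_j^4=o(1)$, taking $d$th powers gives
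$$e^{|g|^2/2}\phi(x)^d=e^{\tilde F(g)}\exp\big(T+iT'+o(1+T)\big),\qquad T'=d\sum_j\operatorname{Im}(q-\tilde q)(a_j).\tag{3.10}$$
By (3.4) and (A.1), $|e^{\tilde F(g)}|=O(1)$ on $\Omega$.

**The diagonal factor.** It remains to prove that
$$T+iT'-n\Delta_d\to0\ \text{ in probability},\qquad\mathbb E[\mathbf 1_\Omega e^{4T}]=O(1).\tag{3.11}$$
The vector $a$ has the law of $n$ iid $N(0,s^2)$ variables conditioned to have sum zero, where $s^{-2}=d(\beta+4/(n-2))$. The joint density of any $k\le\lceil n/2\rceil$ coordinates is at most $\sqrt{n/(n-k)}\le2$ times the unconditioned one. We split each sum into two halves, and may then treat the terms of each half as independent.

Let $y\sim N(0,s^2)$. Since $0\le u\Psi'(u)\le2\Psi(u)$,
$$d\,\mathbb Eq(y)=d\,\mathbb E\Psi(s^2W^2/2)=(1+O(1/n))\Delta_d .$$
Also $\mathbb E\operatorname{Im}\tilde q(y)=0$ by symmetry. Next,
$$|q(y)|\le|y|e_1(y),\qquad|\tilde q(y)|\le C|y|^3,\qquad dQ(y)\le C(1+y^4/s^4)\Delta_d .$$
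With (3.7), these bounds give
$$nd^2\,\mathbb E\big(|q(y)|^2+|\tilde q(y)|^2\big)\le Cn(\log d)^2/d+o(n\Delta_d)=o(1).$$
Chebyshev's inequality proves the first part of (3.11).

For $|y|\le C\tau$ and large $d$ we have $8dQ(y)\le y^2/(4s^2)$. Therefore
$$\mathbb E\big[e^{8dQ(y)}\mathbf 1_{|y|\le C\tau}\big]\le1+\mathbb E\big[8dQ(y)e^{y^2/(4s^2)}\big]\le1+C\Delta_d .$$
Cauchy–Schwarz, applied to the two halves, proves the second part.

By (3.10) and (3.11), the expectation in (2.3) equals $e^{n\Delta_d}\,\mathbb E[\mathbf 1_\Omega e^{\tilde F(g)}]+o(1)$. Lemma 3.4, applied to $\tilde Y$, finishes the proof. ∎

#### 3.3.1 The range of the uncorrected formula

**Corollary 3.6.** *Assume $\mathbb EX^4<\infty$.*

*(i) Let $\beta\ne2/3$ and $n_d\ge3$. Then $p_{n,d}\sim G_{n,d}$ holds uniformly for $3\le n\le n_d$ if and only if $n_d=o(n_*)$, where $n_*=\min(d^{1/3},1/\Delta_d)$.*

*(ii) For any $\beta$, the relation $p_{n,d}\sim G_{n,d}$ holds for every sequence $3\le n=o(d^{1/3})$ if and only if $\mathbb P(|X|>x)=O(x^{-16/3})$.*

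For example, a tail $\mathbb P(|X|>x)\asymp x^{-\alpha}$ with $\alpha>4$ gives $n_*\asymp d^{\min(1/3,\,(\alpha-4)/4)}$.

*Proof.* (i) Sufficiency follows from Theorem 3.5. Conversely, suppose $n_d\ge cn_*$ along a subsequence. Pass to a further subsequence on which $n_*^3/d\to A$ and $n_*\Delta_d\to A'$, so that $\max(A,A')=1$. For $n=\lfloor yn_*\rfloor$ with $0<y<c$, the ratio $p_{n,d}/G_{n,d}$ tends to $\exp(\lambda Ay^3+A'y)$. As $\lambda\neq0$, this differs from $1$ for some $y$.

(ii) By (3.6), the tail bound implies $\Delta_d=O(d^{-1/3})$. The converse holds because $\Delta_d\ge cd\,\mathbb P(|W|>\sqrt d)$. If $\Delta_d=O(d^{-1/3})$, apply Theorem 3.5. Otherwise $n=\lceil1/\Delta_d\rceil$ is $o(d^{1/3})$ along a subsequence, and there the ratio tends to $e$. ∎

## A Appendix

Here $Y$ is any subgaussian variable with mean $0$ and variance $1$, and $\gamma=\mathbb EY^3$. Terms containing $a$ or $W$ are omitted if $\beta=0$. Expanding $\mathbb EZ_x^3$ gives
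$$\kappa_3(x)=\operatorname{tr}b^3+\gamma^2\sum_{j<k}b_{jk}^3+3\beta\sum_ja_j\rho_j+3\gamma^2a^tba+\mathbb EW^3\sum_ja_j^3 .\tag{A.0}$$

### Cumulants of quadratic forms

**Proposition A.1.** *For complex arguments,*
$$|\kappa_r(x_1,\dots,x_r)|\le r^{Cr}n^{l_r}\prod_it(x_i),\qquad l_r=\begin{cases}1,&3\le r\le6,\\(r+2)/6,&r\ge7,\end{cases}\tag{A.1}$$
$$|\kappa_4(x_1,\dots,x_4)|\le C\sqrt n\,|x_1|\,t(x_2)t(x_3)t(x_4),\tag{A.2}$$
$$|\kappa_3(x_1,x_2,x_3)|\le C|x_1||x_2|\,t(x_3),\qquad\|\kappa_3(x,\cdot,\cdot)\|_{HS}^2\le Cn|x|^2.\tag{A.3}$$
*The function $\log\phi$ is holomorphic and bounded for $|x|\le c$. If $\eta\to0$ and $t(x)=O(\tau)$, then $d\sum_{r\ge6}|\kappa_r(x)|/r!=O(\eta^4)$.*

*Proof.* We use Theorem 6 of Mingo and Speicher [2012]. Let each edge $e=uv$ of a connected multigraph carry an $n\times n$ matrix $A_e$. Then
$$\Big|\sum_{(j_v)}\prod_{e=uv}(A_e)_{j_uj_v}\Big|\le n^{\ell/2}\prod_e\|A_e\| .$$
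Here $\ell$ is the number of leaves in the tree of two-edge-connected components, and $\ell=2$ if there is no bridge.

By the Leonov–Shiryaev [1959] formula for cumulants of products, $\kappa_r$ is a sum over the connected partitions of the factors $Y_j$ and $W_j$. The cumulant of a block vanishes unless the block has at least two elements and all its indices agree. It is then independent of that index. The absolute values of the resulting coefficients sum to at most $r^{Cr}$.

Regard blocks as vertices and each factor $b$ as an edge. Loops vanish because $b$ has zero diagonal. Represent each factor $a$ by an edge to one common extra vertex $*$, carrying the matrix $ae_1^t$ of norm $|a|$. We obtain a connected loopless graph with $r$ edges, in which every vertex except possibly $*$ has degree at least two.

Every leaf component other than $\{*\}$ contains at least two edges. Thus $\ell\ge3$ forces $r\ge\ell+2(\ell-1)$, and (A.1) follows.

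For (A.2), first suppose the graph has no bridge, and apply Cauchy–Schwarz to the edge $e$ belonging to $x_1$. One factor is $\|A_e\|_{HS}\le C|x_1|$. The square of the other is the sum for two copies of the graph minus $e$, glued at the ends of $e$. This doubled graph has no bridge, which gives (A.2).

If there is a bridge, then $\{*\}$ is a leaf, since two other leaves would need five edges. The sum is then $a\cdot y$, where $y$ is one of
$$\operatorname{diag}(bb'b''),\qquad\Big(\sum_kb_{jk}b'_{jk}b''_{jk}\Big)_j,\qquad b\operatorname{diag}(b'b'').$$
Each has norm at most $\sqrt n\|b\|\|b'\|\|b''\|$. Since $t(x_1)\le2|x_1|$, (A.2) follows again.

The first bound in (A.3) follows by polarising (A.0) and applying Cauchy–Schwarz to each term. For the second, use the orthonormal basis $Y_jY_k$, $W_j/\sqrt\beta$. By (A.0), the entries of $\kappa_3$ in this basis are bounded. At most three are non-zero when two indices are fixed, and $O(n)$ are non-zero when one index is fixed. Cauchy–Schwarz gives the bound.

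The Hanson–Wright inequality (see Rudelson and Vershynin [2013]) gives $\mathbb Ee^{|Z_x|}\le3/2$ for $|x|\le c$. So $\log\phi$ is holomorphic and bounded there, and $|\kappa_r(x)|/r!\le(C|x|)^r$.

Finally let $t(x)=O(\tau)$, so that $|x|=O(\eta)$. The orders $r>\log d$ contribute $O(d(C\eta)^{\log d})=O(\eta^5)$. By (A.1), the order $r=6$ contributes $O(dn\tau^6)=O(\eta^4)$. An order $7\le r\le\log d$ contributes at most $\eta^5r^{Cr}(n^{1/6}\tau)^{r-7}$. These terms sum to $O(\eta^5)$, because $n^{1/6}\tau\le d^{-1/6}$. ∎

### Gaussian averages

**Proposition A.2.** *Let $g$ be standard Gaussian in $\mathcal S$, and let $\xi,\Xi$ be as in Lemma 3.4. Then $t(\xi)/n$ is bounded in probability. Moreover, up to errors $O(n^2)$,*
$$\mathbb E|\xi|^2=\frac{n^3}{18},\qquad\mathbb E\operatorname{tr}\Xi^2=\frac{n^3}9,\qquad\mathbb E\kappa_4(g)=3\beta n^3 .$$

*Proof.* The vector $18\xi$ is the projection onto $\mathcal S$ of the gradient of (A.0) at $g=(a,b)$. The partial derivatives in $b_{jk}$ and $a_j$ are, respectively,
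$$6(b^2)_{jk}+3\gamma^2b_{jk}^2+6\beta(a_j+a_k)b_{jk}+6\gamma^2a_ja_k,\qquad 3\beta\rho_j+6\gamma^2(ba)_j+3\,\mathbb EW^3a_j^2 .$$
Since $\sum a_j=0$ on $\mathcal S$, we may replace $\rho_j$ by $\rho_j-\mathbb E\rho_j$, whose variance is at most $2n$. The coordinates of $g$ have bounded variances, and $|ba|\le Ct(g)^2$. So all terms except $6(b^2)_{jk}$ form a vector of mean norm $O(n)$.

The off-diagonal part $y$ of $b^2$ has $\|y\|\le2\|b\|^2$. Its distance from $\mathbb H_0$ is at most $|My|/\sqrt{n-2}\le2\|y\|$. Hence the projection of $(0,y)$ onto $\mathcal S$ has $t$-norm at most $C\|b\|^2$. With (2.2), this proves the first claim.

By (A.0), the squared Hilbert–Schmidt norm of $\kappa_3$ on $\mathcal E$ is $n(n-1)(n-2)+O(n^2)$. The subspace $\mathcal S$ has codimension at most $n+1$. So by (A.3), the squared norm $\mathcal T$ of the restriction to $\mathcal S$ is $n^3+O(n^2)$. Now $\mathbb E\operatorname{tr}\Xi^2=\mathcal T/9$. Since $\operatorname{tr}\Xi=0$, also $\mathbb E|\xi|^2=2\mathcal T/36$.

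For the last average, let $\mathcal K=\sum_eZ_e^2$, the sum running over an orthonormal basis of $\mathcal S$. Averaging first over $g$ gives
$$\mathbb E\kappa_4(g)=3\,\mathbb E\mathcal K^2-3N(N+2)=3\operatorname{Var}\mathcal K-6N .$$
The corresponding sum for $\mathcal E$ equals
$$m+(n-1)\sum_jW_j+\sum_{j<k}W_jW_k+\frac1\beta\sum_jW_j^2 .$$
It differs from $\mathcal K$ by at most $n+1$ squares, each of bounded $L^2$ norm. Thus, with $U=\sum_jW_j$,
$$\mathcal K=N+nU+\mathcal R,\qquad\|\mathcal R\|_{L^2}=O(n).$$
By (A.0) and the relation $b\mathbf 1=-2a$ on $\mathcal S$,
$$\mathbb E[\mathcal KU]=\mathbb E\big[2\beta|b|^2+(\mathbb EW^3-4\gamma^2)|a|^2\big]=\beta n^2+O(n).$$
Here we used $\mathbb E\beta|a|^2\le n$ and $\mathbb E|b|^2=N-\mathbb E\beta|a|^2$. Since $\mathbb EU^2=\beta n$, we get $\mathbb E[\mathcal RU]=O(n)$. Therefore $\operatorname{Var}\mathcal K=\beta n^3+O(n^2)$. ∎
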